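# Causality and the Limits of Conditioning: A Sharp Minimax Form of Pearl's Puzzle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearl objected to maximum entropy updating that it lets information about an effect alter the probabilities of the causes. Hunter replied that the fault lies in how the information is represented. This paper determines how much a change of representation can achieve in the worst case. The information consists of rules, learned with certainty, that link causes to $k$ binary effects and exclude no state of the causes. Any prior and any representation of rules by events are allowed, subject to two conditions: a rule with a true antecedent has the truth value of its consequent, and every such body of rules has positive prior probability. Plain maximum entropy never changes the odds on a proposition about the causes by more than a factor of $2^k$. It is shown that, for a sufficiently diffuse prior over the causes and unrestricted antecedents, every representation suffers essentially this factor or worse, at any prescribed level of prior probability. Plain maximum entropy is therefore asymptotically minimax for every $f$-divergence. Further results concern conjunctive antecedents and many fair independent causes. With enough effects, a nearly certain proposition can always be made nearly impossible, at the best possible exponential rate. With one effect, any representation in which opposite counterfactuals exclude each other can be made to change the probability of some state by a factor exponential in the number of causes.

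**KEYWORDS:** *maximum entropy inference, Pearl's puzzle, causal irrelevance, counterfactuals, Bayesian conditioning, minimax*

## INTRODUCTION

Someone who learns how an effect responds to its causes, and nothing about whether it occurred, seems to have no reason to change her mind about the causes. Williamson [1] calls this principle causal irrelevance. Maximum entropy updating (MAXENT) violates it, as Pearl argued using an example due to Dalkey (see Hunter [2]). Hunter defended MAXENT on two grounds. First, a naive use of Bayesian conditioning has the same defect. Second, the defect disappears if the information is expressed by counterfactuals with mutually exclusive antecedents and entropy is maximized over orderings of possible worlds. When two antecedents overlapped he found a small residual dependence, which he argued was legitimate.

Later work has mostly changed the updating rule. Lukasiewicz [3], Williamson [1], and Janzing [4] maximize entropy in stages that follow the causal order, and Rückschloß and Weitkämper [5] carry this idea into probabilistic logic programming. That leaves Hunter's question open. If ordinary updating is kept, how far can a better representation, or a better prior, reduce the trouble?

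This paper answers the question in the worst case, for rules learned with certainty and for representations that meet the two conditions of the next section. When the prior over the causes is diffuse and antecedents are unrestricted, no representation does appreciably better than the one Pearl attacked. Hunter's first line of defense therefore holds in a very strong form. His second does not extend to overlapping antecedents, where counterfactuals can do much worse than conditional probabilities.

The closest earlier results are qualitative. Lewis [6] showed that probabilities of conditionals cannot, except trivially, remain conditional probabilities under conditioning. Van Fraassen's Judy Benjamin problem [7] is a relative of Pearl's puzzle with a single conditional, and how Bayesians should learn conditionals is still disputed (Douven and Romeijn [8], Eva, Hartmann, and Rafiee Rad [9], Günther and Trpin [10]). Grünwald and Halpern [11] showed that certain patterns of overlapping observations prevent conditioning in a small space from agreeing with conditioning in a larger one. Our concern is the exact size of the unavoidable change in beliefs about the causes.

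The next section defines representations. The third section bounds the changes made by plain MAXENT, and the fourth states the matching lower bound. The fifth treats the conjunctive antecedents used in structural causal models. The sixth returns to counterfactuals. The last section considers objections and limitations. The longer proofs are in the appendix.

## RULES AND THEIR REPRESENTATIONS

Let $S$ be a finite set, whose members are the possible *states* of the causes. Propositions about the causes are subsets of $S$. Let $C_1,\dots,C_k$ be binary effects, and let $q=2^k$ be the number of their joint values.

A *rule* has the form $A\to L$, where $A$ is a nonempty subset of $S$ and $L$ is some $C_i$ or its negation $\bar C_i$. A set $K$ of rules is *admissible* if rules in $K$ with opposite consequents have disjoint antecedents. Equivalently, some function from states to values of the effects obeys every rule in $K$ at every state. An informant who knew that function, and nothing about the actual state, could report $K$. This is the kind of information that is supposed to be irrelevant to the causes.

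A *representation* consists of a probability space $(\Omega,\mu)$, a random state $X\in S$, a random vector $Y\in\{0,1\}^k$ of effects, and an event for each rule. Two conditions are imposed.

**(R1)** At every point where $X\in A$, the rule $A\to L$ holds if and only if $Y$ satisfies $L$.

**(R2)** For every admissible $K$, the probability $\mu(K)$ that all its rules hold is positive.

Condition (R1) says nothing about a rule whose antecedent is false, which is where theories of conditionals mainly differ. Condition (R2) ensures that updating is defined. The prior and posterior over the causes are

$$P(E)=\mu(X\in E),\qquad Q_K(E)=\mu(X\in E\mid K).$$

MAXENT relative to $\mu$, under the constraint that each rule in $K$ has probability one, is conditioning on $K$. So $Q_K$ is both the Bayesian and the MAXENT posterior.

Condition (R1) holds for the material conditional, for Stalnaker's conditional [12], and for Lewis's centered counterfactual [13]. Two representations will be singled out.

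In *plain MAXENT*, $\Omega$ is the set $W=S\times\{0,1\}^k$ of worlds. The state has distribution $P$, and the effects are uniform and independent of it. A rule is a material conditional, so learning it amounts to setting a conditional probability to one.

In *Hunter's representation*, $\mu$ is uniform over the linear orderings of $W$. The first world of an ordering gives $(X,Y)$. The rule $A\to L$ holds if the first world whose state is in $A$ satisfies $L$. To check (R2), put first the worlds that obey all the rules of $K$.

## THE PUZZLE MEASURED

For $0\le u\le 1$ let

$$h(u)=\frac{u}{u+q(1-u)}.$$

This is the probability obtained from $u$ by dividing the odds by $q$.

**THEOREM 1.** *For plain MAXENT, every admissible $K$ and every $E\subseteq S$ satisfy $Q_K(E)\ge h(P(E))$.*

Indeed, $Q_K(s)$ is proportional to $P(s)c(s)$, where $c(s)$ counts the values of $Y$ that the rules allow at $s$, and $1\le c(s)\le q$.

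The bound is attained in the party example of Ref. 2. Let $A$, $B$, and $C$ say that Al, Bill, and Clyde attend, with $A$ and $B$ fair and independent. Learning $AB\to\bar C$ lowers the probability of $AB$ from $1/4$ to $h(1/4)=1/7$.

The same three guests show that no representation is perfectly neutral. Consider the admissible sets

$$K_0=\{AB\to C,\ \bar A\bar B\to\bar C\},\qquad K_1=K_0\cup\{A\to C\},\qquad K_2=K_0\cup\{\bar B\to\bar C\}.$$

Suppose all three leave the four states equiprobable. By (R1), $K_0$ and $K_1$ hold at the same points of the event $AB$. Since $AB$ has the same probability given either, $\mu(K_1)=\mu(K_0)$. So $A\to C$ is certain given $K_0$. The same argument at $\bar A\bar B$ makes $\bar B\to\bar C$ certain given $K_0$. These two rules cannot both hold at $A\bar B$, so that state has probability zero given $K_0$, a contradiction.

This argument leaves room for a representation whose failures are much milder than those of plain MAXENT. The next theorem removes that possibility for diffuse priors.

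## THE PUZZLE IN EVERY REPRESENTATION

**THEOREM 2.** *For every $k\ge1$, $0<u<1$, and $\varepsilon>0$ there is an $\eta>0$ with the following property. In every representation satisfying (R1) and (R2) in which no state has prior probability above $\eta$, there are an admissible $K$ and a proposition $E\subseteq S$ such that*

$$|P(E)-u|\le\varepsilon\qquad\text{and}\qquad Q_K(E)\le h(u)+\varepsilon .$$

The threshold $\eta$ does not depend on the representation or on its prior. With one effect and enough fair independent causes, then, some admissible information takes a probability of about $1/4$ down to about $1/7$ or lower, however it is represented.

Since Theorems 1 and 2 match at every $u$, it does not matter which of the usual measures of change is adopted. Let $f$ be convex on $[0,\infty)$ and finite except possibly at $0$, with $f(1)=0$. Define

$$D_f(Q,P)=\sum_{s:P(s)>0}P(s)\,f\!\left(\frac{Q(s)}{P(s)}\right),\qquad d_f(u,v)=u f\!\left(\frac vu\right)+(1-u)f\!\left(\frac{1-v}{1-u}\right),$$

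and let $\Delta_f=\sup_{0<u<1}d_f(u,h(u))$. These $f$-divergences include total variation distance and the Kullback–Leibler divergence in either direction.

**COROLLARY 1.** *Plain MAXENT satisfies $D_f(Q_K,P)\le\Delta_f$ for all admissible $K$. Conversely, given $k$, $f$, and $\varepsilon>0$, every representation with $\max_sP(s)$ sufficiently small has an admissible $K$ with $D_f(Q_K,P)\ge\Delta_f-\varepsilon$.*

For total variation, $\max_E|Q(E)-P(E)|$, the supremum is reached at $u=\sqrt q/(\sqrt q+1)$, and the minimax value is

$$\frac{\sqrt q-1}{\sqrt q+1}.$$

For a single effect this is $3-2\sqrt2\approx0.172$.

Pearl's original complaint was about the loss of independence. That loss cannot be avoided either, short of making some cause almost certain to occur or to fail.

**COROLLARY 2.** *Fix $k$, $\varepsilon>0$, and $0<\delta<1/2$. Every representation with sufficiently many fair independent binary causes has an admissible $K$ with the following property: $Q_K$ is at total variation distance at least $(\sqrt q-1)/(\sqrt q+1)-\varepsilon$ from every distribution under which the causes are independent with probabilities in $[\delta,1-\delta]$.*

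## CONJUNCTIVE ANTECEDENTS

The rules constructed for Theorem 2 have disjunctive antecedents. Stalnaker's theory allows these, but the interventions of a structural causal model only assign values to variables. One might hope that the puzzle stays small in that narrower language.

Let $S=\{0,1\}^n$. Call a rule *conjunctive* if its antecedent fixes some of the $n$ causes and leaves the rest free, so that it is a subcube of $S$. A *conjunctive representation* is defined as before, except that only conjunctive rules need be represented, and admissible sets consist of such rules. Structural causal models satisfy (R1) for these rules, by the composition property of Galles and Pearl [14]. So the next theorem applies to any prior over such models that satisfies (R2) and makes the causes fair and independent.

**THEOREM 3.** *Consider conjunctive representations with $n$ causes, $k$ effects, and $P$ uniform.*

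*(i) For every $k$ and $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, if $n\ge n_0$, every such representation has an admissible $K$ and a proposition $E$ with*

$$P(E)\ge\eta\qquad\text{and}\qquad Q_K(E)\le(2^{-k}+\varepsilon)P(E).$$

*(ii) For every $0<\varepsilon<1$ there is an $M$ such that, if $n,k\ge M$, every such representation has an admissible $K$ and a proposition $E$ with*

$$P(E)\ge1-\varepsilon\qquad\text{and}\qquad Q_K(E)\le2^{-(1-\varepsilon)k}.$$

*In (ii), $K$ has at most $Mk$ rules, and each antecedent mentions at most $M$ causes.*

Theorem 1 gives $Q_K(E)\ge2^{-k}P(E)$ for plain MAXENT. Hence neither the constant in (i) nor the exponent in (ii) can be improved.

To see what (ii) means, suppose the causes really are tosses of fair coins and the effects really obey the rules. The agent is told nothing about the tosses. Yet with probability at least $1-\varepsilon$ she ends up nearly certain of a false proposition about them.

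## DO COUNTERFACTUALS HELP?

Hunter's representation has a guarantee that holds even when antecedents overlap. It also has a failure far larger than the one he found with two causes.

**THEOREM 4.** *In Hunter's representation the following hold.*

*(i) If MAXENT is given lower bounds on the probabilities of the rules in an admissible set, its posterior $Q$ satisfies $Q(E)\ge2^{-k}P(E)$ for all $E\subseteq S$. This includes conditioning on the rules.*

*(ii) Let there be $n$ binary causes $A_1,\dots,A_n$ and one effect $C$. Let $K$ consist of the rules $A_{i_1}\cdots A_{i_r}\to C$, one for each nonempty set of causes. Then $Q_K(A_1\cdots A_n)\to1/2$ as $n\to\infty$.*

By (i), Hunter's prior is optimal in the sense of Theorem 3. By (ii), it is not optimal in the sense of Corollary 1. Told of each group of guests that Clyde would come if they did, it gives about even odds that *all* the guests come. Plain MAXENT gives that event probability $1/(2^n+1)$.

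Exponentially large changes are not peculiar to the uniform prior. Call a representation *exclusive* if $A\to C$ and $A\to\bar C$ never hold together. This is true of counterfactuals with possible antecedents in Stalnaker's theory, in Lewis's, and in structural models. It is false of material conditionals.

**THEOREM 5.** *For all sufficiently large $n$, every exclusive conjunctive representation with $n$ causes, one effect, and $P$ uniform has an admissible $K$ and a state $s$ such that $Q_K(s)/P(s)$ lies outside $[e^{-n/100},e^{n/100}]$.*

For plain MAXENT with one effect, this ratio always lies in $[1/2,2]$.

## DISCUSSION

For diffuse priors and rules learned with certainty, the worst-case change that MAXENT makes in the probabilities of the causes is asymptotically the least that conditioning permits under (R1) and (R2). The puzzle belongs to conditioning on conditionals, and entropy is not its source.

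It may be objected that one can simply hold the distribution of the causes fixed. The staged methods of Refs. 1, 3, and 4 do so, and nothing here counts against them. Theorem 2 shows that they add something. On overlapping rules they cannot be recovered, even approximately, by conditioning in a representation that satisfies (R1) and (R2).

A second objection is that a rule might be read in what Hunter calls the strong sense, as saying that the consequent would hold at every state in the antecedent. Take a uniformly random function from states to effects, independent of $X$, as in Janzing [4]. Rules read in this way concern only the function, so they leave $P$ unchanged. But this reading gives up (R1), since a rule can now fail although its antecedent and consequent are both true. It is a real way out, and it shows that (R1) cannot be dropped from the theorems. It is available only when the informant means more than the ordinary counterfactual says. Similarly, one may condition on the fact that the informant *reported* $K$ (see Ref. 11), but that is no longer updating on the rules alone.

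Some limitations remain. The lower bounds concern the worst case, and the offending rules may depend on the prior. On a restricted class of inputs, such as Hunter's mutually exclusive antecedents, a representation can be perfectly neutral. Theorem 1, and hence the optimality of plain MAXENT, is asserted only for rules learned with certainty. Finally, for conjunctive rules we have the optimal ratio and the optimal exponent, but we obtain the whole curve $h$ only as one alternative in Lemma 1 below.

## APPENDIX

For $y\in\{0,1\}^k$, write $A\to y$ for the $k$ rules with antecedent $A$ whose consequents together say $Y=y$. Condition (R1) gives the following fact.

$(*)$ If $X\in A$ and $A\to y$ holds, then $Y=y$, and so $B\to y$ holds for every antecedent $B$ containing $X$.

We use two standard results. The first is the bounded differences inequality (McDiarmid [15]). If a function $F$ of $m$ independent variables changes by at most 1 when one variable is changed, then for $t>0$ each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $e^{-2t^2/m}$. The second is Farkas's lemma (Schrijver [16]). If a finite system $\Gamma\nu\le c$ has no solution $\nu\ge0$, then some row vector $\pi\ge0$ has $\pi\Gamma\ge0$ and $\pi c<0$. The switching arguments below, and the device of multiplying dual solutions, are also familiar methods.

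### Proof of Theorem 2

Fix $\theta>0$ with $q\theta<\varepsilon/2$. Let $N$ be large in terms of $k,u,\varepsilon,\theta$, and put $\eta=N^{-2}$. List the states and cut the list where the cumulative probability first reaches $1/N,\dots,(N-1)/N$. This gives $N$ cells, each with probability within $\eta$ of $1/N$. We treat the cells as states, and let $X$ denote the actual cell.

Put $M=\lfloor uN/q\rfloor$ and $\ell=\lfloor\sqrt N\rfloor$. For each $y\in\{0,1\}^k$ choose a *hub* $a_y$ and *leaves* $s_{y,1},\dots,s_{y,M+\ell}$. All these cells are distinct, and they are chosen uniformly at random, independently of the point $\omega\in\Omega$. Let $\Pr$ denote probability over both the choice and $\omega$.

For an integer vector $m=(m_y)$ with $M\le m_y\le M+\ell$, let $K(m)$ consist of the rules

$$\{a_y,s_{y,i}\}\to y\qquad(y\in\{0,1\}^k,\ 1\le i\le m_y).$$

This set is admissible. Write $V_y=\{s_{y,i}:i\le m_y\}$ and

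$$Z(m)=\Pr(K(m)),\qquad \alpha_y(m)=\Pr(X\in V_y\mid K(m)).$$

The function $Z$ is positive by (R2), and nonincreasing in each coordinate. By symmetry among the leaves,

$$\Pr(K(m),X=s_{y,i})=\alpha_y(m)Z(m)/m_y\qquad(i\le m_y).\tag{1}$$

*Step 1.* Let $m^+$ result from raising $m_y$ to $M+\ell$. Suppose $K(m)$ holds and $X=s_{y,1}$. Interchange $a_y$ and $s_{y,1}$. The hub is now $X$, so by $(*)$ every rule at that hub holds. The other rules are unchanged, and hence $K(m^+)$ holds. The interchange preserves $\Pr$, so (1) gives

$$Z(m^+)\ge\alpha_y(m)Z(m)/N.\tag{2}$$

*Step 2.* Consider the vectors $m$ with all coordinates in $\{M+1,\dots,M+\ell\}$, and let $e_y$ be the $y$th unit vector. Call $m$ *bad for $y$* if

$$\alpha_y(m)\ge\theta\qquad\text{and}\qquad Z(m-e_y)>(1+\theta)Z(m).$$

Fix the other coordinates and let $m_y$ increase. By (2), from the first bad vector onward $Z$ falls by a total factor of at most $N/\theta$. Each later bad vector accounts for a factor greater than $1+\theta$. So at most $1+\log(N/\theta)/\log(1+\theta)$ of the $\ell$ vectors on this line are bad for $y$. For large $N$ this is less than $\ell/q$. Hence some $m$ is bad for no $y$. Fix such an $m$.

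*Step 3.* Let $F$ be the set of cells not mentioned in $K(m)$. Its size is $N-q-\sum_ym_y$. Put

$$\beta_y=\Pr(X\in F,\ Y=y\mid K(m)),\qquad\rho=(M+\ell)/|F|.$$

Suppose $\alpha_y\ge\theta$. Let $K'=K(m-e_y)$, and let $t=s_{y,m_y}$ be the leaf it omits. Given $\omega$ and the hubs and leaves of $K'$, the cell $t$ is uniform among the remaining $|F|+1$ cells, and $F$ consists of the others. Therefore, by (1) and $(*)$,

$$\frac{\alpha_yZ(m)}{m_y}\le\Pr(K',Y=y,X=t)=\frac{\Pr(K',Y=y,X\in F)}{|F|}\le\frac{\beta_yZ(m)+Z(m-e_y)-Z(m)}{|F|}.$$

Since $m$ is not bad for $y$, this gives $\alpha_y\le\rho(\beta_y+\theta)$. Thus for every $y$, whether or not $\alpha_y\ge\theta$,

$$\alpha_y\le\theta+\rho(\beta_y+\theta).$$

Let $\alpha=\sum_y\alpha_y$. Then $\sum_y\beta_y\le1-\alpha$, and summing over $y$ yields

$$\alpha\le\frac{\rho}{1+\rho}+q\theta.$$

As $N\to\infty$, $\rho\to u/(q(1-u))$, so $\alpha\le h(u)+\varepsilon$ for large $N$.

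Put $E=\bigcup_yV_y$. The number $\alpha$ is a weighted average of $Q_{K(m)}(E)$ over the choices of hubs and leaves. So some choice has $Q_{K(m)}(E)\le h(u)+\varepsilon$. For every choice, $P(E)$ is within $1/N$ of $\sum_ym_y/N$, which tends to $u$. ∎

### Proofs of the Corollaries

*Corollary 1.* For plain MAXENT the ratio $Q_K(s)/P(s)$ has mean 1 under $P$ and lies in an interval $[c,qc]$. By convexity, the mean of $f$ is largest when the ratio takes only the two endpoint values. If it takes the value $c$ with probability $u$, then $uc+(1-u)qc=1$, so $uc=h(u)$. The mean of $f$ is then $d_f(u,h(u))$, or zero if $u$ is 0 or 1.

Conversely, Jensen's inequality gives $D_f(Q_K,P)\ge d_f(P(E),Q_K(E))$. The function $d_f(p,v)$ is convex in $v$ and least at $v=p$, so it is nonincreasing for $v\le p$. It is also continuous on $(0,1)^2$. Choose $u$ with $d_f(u,h(u))>\Delta_f-\varepsilon$, note that $h(u)<u$, and apply Theorem 2 with a sufficiently small tolerance. ∎

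*Corollary 2.* Take $m$ disjoint blocks of $b$ causes, and regard the vector of the $m$ block parities as the state. For large $m$, Theorem 2 gives $K$ and a proposition $E$ about the parities with

$$P(E)-Q_K(E)\ge\frac{\sqrt q-1}{\sqrt q+1}-\frac\varepsilon2 .$$

Under any of the product distributions in the statement, the parities are independent, and each has probability within $(1-2\delta)^b$ of $1/2$. The probability of $E$ is therefore within $m(1-2\delta)^b$ of $P(E)$. Take $b$ large enough to make this at most $\varepsilon/2$. ∎

### A Lemma on Conjunctive Rules

Write $\lambda(E)=|E|/2^n$. The lemma makes no assumption about the prior $P$.

**LEMMA 1.** *Fix $k$ and $u,\varepsilon\in(0,1)$. There is an $\eta>0$ such that for every $\delta\in(0,1)$ there is an $n_0$ with the following property. Every conjunctive representation with $n\ge n_0$ causes has an admissible $K$ and a proposition $E$ satisfying one of*

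*(a) $\lambda(E)\ge\eta$ and $Q_K(E)\le\delta$;*

*(b) $\lambda(E)\ge u-\varepsilon$ and $Q_K(E)\le h(u)+\varepsilon$.*

**Proof** Choose $r=2^b$ with $q/r\le\varepsilon/3$, and put $\eta=\varepsilon/(6r)$. By ignoring fewer than $r$ causes we may assume $n=rd$. Put $N=2^n$. Suppose that (a) never holds. All limits are taken as $d\to\infty$, and are uniform over representations.

*Step 1: the rules.* Assign a vector $v_i\in\mathbb F_2^b$ to each cause $i$, using each vector $d$ times. The map $s\mapsto\sum_is_iv_i$ has $r$ fibers of size $N/r$. Select $q$ of them and call them $H_y$, for $y\in\{0,1\}^k$. Let $H$ be their union and $U=S\setminus H$. Two states are *neighbors* if they differ in one cause. Every $s\in U$ has exactly $d$ neighbors in each $H_y$.

A *labeling* $T$ assigns to each $s\in U$ either a value $y$ or a blank. For $B\subseteq H$, let $K(T,B)$ consist of the following rules, for all $y$:

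- $\{a\}\to y$, for every $a\in H_y$;
- $\{a,s\}\to y$, for every $a\in B\cap H_y$ and every neighbor $s\in U$ of $a$ with $T(s)=y$.

These rules are conjunctive and the set is admissible. The set $K_0=K(T,\emptyset)$ does not depend on $T$. By $(*)$, for every $a\in H$,

$$\mu(K(T,B\cup\{a\}),X=a)=\mu(K(T,B),X=a).\tag{3}$$

*Step 2: small sets $B$ reach almost every state.* Say that $B$ *serves* the pair $(s,y)$, where $s\in U$, if $s$ has a neighbor in $B\cap H_y$. Let $D(B)$ be the number of unserved pairs. Put $\gamma=\varepsilon d/6$ and $J=\lceil qN/\gamma\rceil$, so that $J=o(N)$. For each $B$ with $|B|\le J$ we define a set $G(B)\subseteq H\setminus B$ with $\lambda(G(B))\ge\eta$.

If $D(B)\le\varepsilon N/3$, take $G(B)=H\setminus B$, which is large enough once $d$ is large. Otherwise let $G(B)$ consist of the $a\in H$ whose addition to $B$ lowers $D$ by at least $\gamma$. The decreases produced by the individual members of $H$ sum to $dD(B)>\varepsilon dN/3$. Decreases below $\gamma$ contribute at most $\varepsilon dN/6$, and no decrease exceeds $n=rd$. So $|G(B)|\ge\varepsilon N/(6r)=\eta N$.

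For $0\le j\le J$ let $\mathcal B_j$ be the family of $B\subseteq H$ with

$$|B|=j,\qquad D(B)\le\max(qN-j\gamma,\ \varepsilon N/3).$$

Then $\mathcal B_0=\{\emptyset\}$. If $j<J$, $B\in\mathcal B_j$, and $a\in G(B)$, then $B\cup\{a\}\in\mathcal B_{j+1}$. Every $B\in\mathcal B_J$ has $D(B)\le\varepsilon N/3$.

*Step 3: all labelings have comparable weight.* Let $Z_j(T)=\sum_{B\in\mathcal B_j}\mu(K(T,B))$. By (3) and the failure of (a),

$$Z_{j+1}(T)\ge\sum_{B'\in\mathcal B_{j+1}}\sum_{a\in B'}\mu(K(T,B'),X=a)\ge\sum_{B\in\mathcal B_j}\mu(K(T,B),X\in G(B))\ge\delta Z_j(T).$$

Consequently, for every $T$,

$$\delta^J\mu(K_0)\le Z_J(T)\le\binom NJ\mu(K_0).\tag{4}$$

Let $w$ be the distribution on labelings under which each state is independently blank with probability $1-u$, and has each value $y$ with probability $u/q$. Draw a triple $(T,B,\omega)$, with $B\in\mathcal B_J$, from the distribution proportional to

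$$w(T)\cdot\mathbf 1[K(T,B)\text{ holds at }\omega]\cdot\mu(d\omega).$$

By (4), the probability of each $T$ is at most $\binom NJ\delta^{-J}w(T)=e^{o(N)}w(T)$. Call $T$ *typical* if it has at least $u|U|-\varepsilon N/3$ nonblank states. By the bounded differences inequality, the atypical labelings have $w$-probability at most $e^{-2\varepsilon^2N/9}$. So in our random triple $T$ is typical with probability $1-o(1)$.

Let $E(T,B)$ be the set of nonblank $s$ for which $B$ serves $(s,T(s))$. For typical $T$,

$$|E(T,B)|\ge u|U|-2\varepsilon N/3\ge(u-\varepsilon)N.$$

*Step 4: erasing a label.* Let $p$ be the probability that $X\in E(T,B)$. On this event, $(*)$ gives $T(X)=Y$. Modify the triple by making $X$ blank in $T$. This only deletes rules, so the remaining rules still hold at $\omega$. The modification is one-to-one, because $\omega$ determines both $X$ and the erased label. It multiplies the weight by $q(1-u)/u$, and it produces a triple with $X\notin E(T,B)$. Hence $1-p\ge pq(1-u)/u$, that is, $p\le h(u)$.

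Now $p$ is the mean of $Q_{K(T,B)}(E(T,B))$. So some pair $(T,B)$ with $T$ typical has $Q_{K(T,B)}(E(T,B))\le h(u)+o(1)$. This gives (b). ∎

### Proof of Theorem 3

*(i)* Since $h(u)/u\to1/q$ as $u\to0$, we can choose $0<\varepsilon'<u<1$ with $(h(u)+\varepsilon')/(u-\varepsilon')\le1/q+\varepsilon$. Apply Lemma 1 with $u$ and $\varepsilon'$, and then with $\delta=\eta/q$. Either alternative gives the required ratio, with $P(E)\ge\min(\eta,u-\varepsilon')$.

*(ii)* The plan is to obtain an inequality that holds at every point of $\Omega$, and then to multiply it over blocks of effects. Logarithms are to base 2.

*Step 1: one block.* Put $\tau=\varepsilon/5$. Choose $j$ so large that $2^{-j}\le\tau/2$ and

$$(1-2\tau)\bigl(j+\log(\tau/2)\bigr)-1\ge(1-3\tau)j.$$

Apply Lemma 1 with $j$ effects, $u=1-\tau$, and tolerance $2^{-j}$. Take $\delta=2^{-(j+1)/\eta}$, and let $m$ be the resulting $n_0$.

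In case (a) put $\theta=\delta$. In case (b) put $\theta=2^{1-j}/\tau$; here $\lambda(E)\ge1-2\tau$. In both cases $Q_K(E)\le\theta$. Let $g$ be the function on states equal to $1/(2\theta)$ on $E$ and to $1/2$ elsewhere. Then

$$\mathbb E_{Q_K}g<1,\qquad\mathbb E_\lambda\log g=\lambda(E)\log(1/\theta)-1\ge(1-3\tau)j.\tag{5}$$

Let $\mathcal T$ be the set of all pairs $(K,g)$ such that $K$ is an admissible set of conjunctive rules on $m$ causes and $j$ effects, $g$ has the form just described for one of the two values of $\theta$, and $\mathbb E_\lambda\log g\ge(1-3\tau)j$. This set is finite and depends only on $\varepsilon$.

*Step 2: duality.* A *profile* $\sigma$ specifies a state $x_\sigma\in\{0,1\}^m$, values of the $j$ effects, and truth values of all the conjunctive rules, subject to (R1). There are finitely many profiles, and every admissible set holds in one of them. So every strictly positive distribution on profiles is a conjunctive representation.

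Let $\Gamma$ be the matrix with rows indexed by $\mathcal T$, columns indexed by profiles, and entries $\mathbf 1[K\text{ holds in }\sigma]\,(1-g(x_\sigma))$. By (5), no strictly positive vector $\mu$ has $\Gamma\mu\le0$. In particular, $\Gamma\nu\le-\Gamma\mathbf 1$ has no solution $\nu\ge0$. Farkas's lemma gives a nonzero $\pi\ge0$ with $\pi\Gamma\ge0$. That is, for every profile $\sigma$,

$$\sum_{(K,g)}\pi(K,g)\,\mathbf 1[K\text{ holds in }\sigma]\,g(x_\sigma)\le\sum_{(K,g)}\pi(K,g)\,\mathbf 1[K\text{ holds in }\sigma].\tag{6}$$

*Step 3: many blocks.* Let $c$ bound $|\log g|$ over $\mathcal T$, and fix an integer $\ell\ge4c^2/(\varepsilon\tau^2j^2)$. In the given representation, with $n$ and $k$ large, choose $\ell$ disjoint groups of $m$ causes and $t=\lfloor k/j\rfloor\ge\ell$ disjoint blocks of $j$ effects. Assign the blocks to the groups as evenly as possible.

Each point of $\Omega$ determines a profile for each block together with its group. Multiply the $t$ corresponding inequalities (6), and integrate with respect to $\mu$. The result is

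$$\sum\Bigl(\prod_{i=1}^t\pi(K_i,g_i)\Bigr)\mu(K)\,\mathbb E_{Q_K}G\le\sum\Bigl(\prod_{i=1}^t\pi(K_i,g_i)\Bigr)\mu(K).$$

Here the sums run over all choices of one pair $(K_i,g_i)$ for each block, $K=\bigcup_iK_i$, and $G=\prod_ig_i$, with $g_i$ evaluated on the group of block $i$. Each $K$ is admissible, since different blocks concern different effects. So $\mu(K)>0$ by (R2), and some choice has $\mathbb E_{Q_K}G\le1$.

Fix that choice and let $E=\{G\ge2^{(1-\varepsilon)k}\}$. Markov's inequality gives $Q_K(E)\le2^{-(1-\varepsilon)k}$.

Under $P$, the variable $\log G$ has mean at least $(1-3\tau)jt$. It is a sum of $\ell$ independent terms, one for each group, each at most $2ct/\ell$ in absolute value. Its variance is therefore at most $4c^2t^2/\ell$. By Chebyshev's inequality, $\log G\ge(1-4\tau)jt$ with probability at least $1-\varepsilon$. For $k\ge j/\tau$ we have $jt\ge(1-\tau)k$, and so $(1-4\tau)jt\ge(1-\varepsilon)k$. Thus $P(E)\ge1-\varepsilon$.

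Finally, $K$ has at most $3^mk$ rules, and each antecedent mentions at most $m$ causes. ∎

### Proof of Theorem 4

*(i)* Let $R$ be the distribution on orderings that maximizes entropy under the constraints. Fix a state $s$, and choose a world $w=(s,y)$ that obeys all the given rules. Let $\sigma^w$ be the ordering obtained from $\sigma$ by moving $w$ to the front. Each given rule that holds at $\sigma$ also holds at $\sigma^w$.

If $R(\sigma^w)<R(\sigma)$, then averaging these two probabilities would preserve the constraints and increase the entropy. So $R(\sigma^w)\ge R(\sigma)$ for all $\sigma$. Each ordering that begins with $w$ equals $\sigma^w$ for exactly $|W|$ orderings $\sigma$. Summing over $\sigma$ gives $|W|\,R(w\text{ is first})\ge1$. Hence $Q(s)\ge1/|W|=2^{-k}P(s)$.

*(ii)* Identify a state with the set of causes that occur in it, and read a random ordering from the front. Call a state *live* if it is nonempty and is not a subset of any state seen so far. Call a world a *record* if its state is live when it is read. The records are exactly the worlds selected by the antecedents of $K$, and the last record has the full state.

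Given the earlier records, the next one is uniform among the worlds with live states. So the values of $C$ at the records are fair and independent, given the sequence of their states. If $\kappa$ is the number of records, it follows that $\mu(K)=\mathbb E\,2^{-\kappa}$.

Let $\ell=\lceil2\log_2n\rceil$, and call a state *large* if it omits fewer than $\ell$ causes. There are at most $n^\ell$ large states. A state that is not large has at most $2^n/n^2$ subsets, and a state that is not full has at most $2^{n-1}$. Consider the first $2n$ records. While none has been large, at least $(1-3/n)2^n$ states are live. After exactly one large record that is not full, at least $2^n/3$ states are live, provided $n\ge18$.

We split $\mathbb E\,2^{-\kappa}$ into three parts.

- The event $\kappa>2n$ contributes at most $4^{-n}$.
- The event that two of the first $2n$ records are large has probability at most $(2n)^2(3n^\ell2^{-n})^2=o(2^{-n})$.
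- In the remaining case $\kappa=r$ for some $r\le2n$, and only the last record is large. For each $r$ this has probability at most $2^{-n}/(1-3/n)$.

Since $\sum_{r\ge1}2^{-r}=1$, we get $\mu(K)\le(1+o(1))2^{-n}$. The probability that $K$ holds and the first state is full is $2^{-n-1}$. So $Q_K(A_1\cdots A_n)\ge1/2-o(1)$. Part (i), applied to the complement of the full state, gives the upper bound $1/2+2^{-n-1}$. ∎

### Proof of Theorem 5

Suppose that $Q_K(s)/P(s)\in[1/\Lambda,\Lambda]$ for all admissible $K$ and all $s$. Let $K\subseteq K'$ be admissible. Suppose some state $s$ lies in the antecedent of every added rule, and in the antecedent of at least one rule of $K$. By $(*)$, $\mu(K',X=s)=\mu(K,X=s)$, and therefore

$$\mu(K')\ge\Lambda^{-2}\mu(K).\tag{7}$$

Write a state as $(z,x)$, where $z$ consists of the first two or three causes, chosen so that the length $m$ of $x$ is even. Let $z_0$ be the zero vector, and let $z_+$ and $z_-$ be two distinct neighbors of it. Let $K_0$ consist of the rules $(z=z_+)\to C$ and $(z=z_-)\to\bar C$.

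For $a\in\{0,1\}^m$ let $\bar a$ be its coordinatewise complement. Let $[a,x]$ denote the smallest subcube of $S$ containing $(z_0,a)$ and $(z_0,x)$. Call $x$ a *midpoint* of $a$ if their Hamming distance is $m/2$. Given $a$ and an assignment $T$ of signs to its midpoints, form $K(a,T)$ from $K_0$ by four successive additions:

1. the rule $\{(z_+,a),(z_0,a)\}\to C$;
2. the rule $\{(z_-,\bar a),(z_0,\bar a)\}\to\bar C$;
3. the rules $[a,x]\to C$ for all midpoints $x$ with $T(x)=+$;
4. the rules $[\bar a,x]\to\bar C$ for all midpoints $x$ with $T(x)=-$.

For midpoints $x$ and $x'$, the subcubes $[a,x]$ and $[\bar a,x']$ meet only if $x=x'$. So $K(a,T)$ is admissible. Each addition is of the kind covered by (7), and hence

$$\mu(K(a,T))\ge\Lambda^{-8}\mu(K_0).\tag{8}$$

Now fix $\omega\in\Omega$. Call a midpoint $x$ a *flaw* of $a$ if at least one of $[a,x]\to C$ and $[\bar a,x]\to\bar C$ fails at $\omega$. Let $G$ be the set of $a$ with at most $m$ flaws. If $a\notin G$, then $K(a,T)$ holds at $\omega$ for at most a fraction $2^{-m}$ of the assignments $T$.

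Let $a,b\in G$, and let $d$ be the distance from $a$ to $\bar b$. Suppose $d\le m/2-3$. The number of subcubes of dimension $m/2$ within $z=z_0$ that contain both $(z_0,a)$ and $(z_0,\bar b)$ is then

$$\binom{m-d}{m/2}\ge\binom{m/2+3}{3}>2m$$

for large $m$. Each of them equals $[a,x]$ for exactly one $x$, and $[\bar b,x']$ for exactly one $x'$. By exclusivity, either $x$ is a flaw of $a$ or $x'$ is a flaw of $b$. This gives more than $2m$ flaws, which is impossible.

So $G$ and $\bar G=\{\bar b:b\in G\}$, which have equal size, are at distance at least $m/2-2$. If $G$ is nonempty, apply the bounded differences inequality to the distance from a uniformly random point to $G$. One of $G$ and $\bar G$ lies in a tail at least $m/4-1$ from the mean. Thus

$$|G|/2^m\le e^{-2(m/4-1)^2/m}\le e^{1-m/8}.$$

For each $\omega$, then, a uniformly random $K(a,T)$ holds at $\omega$ with probability at most $2^{-m}+e^{1-m/8}$. Integrating over the event that $K_0$ holds, and comparing with (8), gives

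$$\Lambda^{-8}\le2^{-m}+e^{1-m/8}.$$

Since $m\ge n-3$, this forces $\Lambda>e^{n/100}$ for large $n$. ∎

## References

1. Williamson, J., *Bayesian Nets and Causality*, Oxford University Press, 2005.
2. Hunter, D., Causality and maximum entropy updating, *Int. J. Approx. Reasoning* 3, 87–114, 1989.
3. Lukasiewicz, T., Credal networks under maximum entropy, *Proceedings of the 16th Conference on Uncertainty in AI*, 2000; arXiv:1301.3873.
4. Janzing, D., Causal versions of maximum entropy and principle of insufficient reason, *J. Causal Inference* 9, 2021; arXiv:2102.03906.
5. Rückschloß, K., and Weitkämper, F., How rules represent causal knowledge: causal modeling with probabilistic logic programming, arXiv:2607.21208, 2026.
6. Lewis, D., Probabilities of conditionals and conditional probabilities, *Phil. Review* 85, 297–315, 1976.
7. van Fraassen, B. C., A problem for relative information minimizers in probability kinematics, *Brit. J. Phil. Sci.* 32, 375–379, 1981.
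8. Douven, I., and Romeijn, J.-W., A new resolution of the Judy Benjamin problem, *Mind* 120, 637–670, 2011.
9. Eva, B., Hartmann, S., and Rafiee Rad, S., Learning from conditionals, *Mind* 129, 461–508, 2020.
10. Günther, M., and Trpin, B., Bayesians still don't learn from conditionals, *Acta Analytica* 38, 439–451, 2023.
11. Grünwald, P. D., and Halpern, J. Y., Updating probabilities, *J. AI Research* 19, 243–278, 2003.
12. Stalnaker, R., A theory of conditionals, in *Studies in Logical Theory* (N. Rescher, Ed.), Blackwell, 98–112, 1968.
13. Lewis, D., *Counterfactuals*, Harvard University Press, 1973.
14. Galles, D., and Pearl, J., An axiomatic characterization of causal counterfactuals, *Foundations of Science* 3, 151–182, 1998.
15. McDiarmid, C., On the method of bounded differences, in *Surveys in Combinatorics 1989* (J. Siemons, Ed.), Cambridge University Press, 148–188, 1989.
16. Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, 1986.
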